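# Online Adaptive Influence Maximization from Rewards Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In content-dependent online adaptive influence maximization, an agent seeds one user-content pair per round in a network governed by an unknown $d_1\times d_1\times d_2$ tensor. The algorithm of Huang et al. (2022) observes every user in every round. We ask whether the network has to be observed at all. Our agent sees only the scalar reward, such as the total number of active pairs in all running cascades. We show that testing $\widetilde O(d_1d_2)$ adaptively chosen contents suffices to evaluate all $K$ of them. On large networks, a polynomial-time algorithm has regret

$$\frac1{1-\gamma}\,\widetilde O\Big(\min\Big\{\frac T\Delta,\ \frac{(dT)^{2/3}}{\Delta^2},\ d_1\sqrt{\frac{KT}{\Delta^3}}\Big\}\Big)$$

against the optimal policy that sees everything. Here $d=d_1^2d_2$, $\Delta$ is the diffusion decay and $\gamma$ is the discount factor. A lower bound in polylogarithmic dimension matches all three terms up to logarithmic factors. In particular, $2/3$ is the best exponent of $T$ in any bound that is polynomial in $d$ and $\log K$.

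## 1 Introduction

Influence maximization (IM) asks which users to seed so that a content spreads widely [12]. When the network is unknown, the agent must learn from its own campaigns. Online IM algorithms typically observe which edges transmitted [19] or which users became active [15, 20].

Huang et al. [10] introduced a real-time version of the problem with $N$ users and $K$ contents. One pair is seeded in each round, so many cascades run at once. Influence probabilities are multilinear in user and content features, which lets experience with one content transfer to others. Their algorithm obtains this transfer by regressing each network state on the previous one. It therefore observes $NK$ bits per round.

A marketer may see only one number per round, such as total mentions, with no attribution to users, contents or seeds. **Can the agent still generalize across contents?** The regression of [10] now has neither covariates nor responses. Moreover, the influence of a seed is a rational function of the content feature, of degree up to $d_1$. It can single out one content among exponentially many.

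We show that the answer is yes. The agent cannot follow a cascade forward, but it can start cascades at different users and measure what each is worth. These values satisfy a backward equation that is linear in the tensor. For each new content, either past measurements already solve this equation, or measuring the content reveals a new direction of the tensor. Our contributions are the following.

- We give a polynomial-time algorithm with regret $\widetilde O\big((dT)^{2/3}/(\Delta^2(1-\gamma))\big)$ from rewards alone. The bound does not involve $N$ or $K$, even logarithmically, and no planning oracle is needed.
- We prove a lower bound showing that this rate, combined with a $\sqrt{KT}$ rate for small $K$, is tight in $T$, $K$ and $\Delta$ up to logarithmic factors.
- We show that the freedom to seed every user is essential. If seeding is restricted to a set that contains the best user, regret can stay linear for exponentially many rounds.

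**Related Works.** The closest work is [10], which proves regret $\widetilde O\big((d\sqrt C/\Delta+\sqrt{dNK})\sqrt T/(\Delta^2(1-\gamma)^2)\big)$ with full observation and a planning oracle. That bound holds with high probability for every $T$, but exceeds the trivial bound when $T\le dNK$. Ours holds in expectation in the large-network regime that motivates [10], and is smaller there.

Reward-only feedback has been studied in bandits with aggregated anonymous delays [17], in episodic MDPs [21], and in bandits with a hidden linear system [16]. The last of these obtains regret proportional to the action dimension, which here is $Kd_1$. Our $\sqrt{KT}$ term is an analogue of that result and uses standard phased elimination [13, 17]. Our main contribution is the term that is free of $K$, together with the lower bound. Angluin et al. [2] learn a single network from one output node, using both activations and suppressions. Dann et al. [7] evaluate many policies in a low-rank MDP by extrapolating reward sequences, at a cost exponential in the rank.

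Our algorithm borrows the predict-or-query rule of KWIK regression [18] and the determinant argument of [1]. Certifying a solution by its residual comes from reduced basis methods [5], where the operator is known. Bellman rank [11] and value-targeted regression [4] exploit similar linear structure using observed transitions. Our lower bound combines combination locks [6, 7] with costly informative actions [6, 8]. We add a feedback cycle and a chain of near-critical delays to obtain the sharp dependence on $\Delta$.

## 2 Problem Formulation

We keep the model of [10] and change only the feedback.

### 2.1 Tensor Network Diffusion Process

A state $s\in\{0,1\}^{[N]\times[K]}$ lists the active user-content pairs. User $i$ has a known feature $x_i\in\mathbb R^{d_1}$, and content $k$ has a known feature $\theta_k\in\mathbb R^{d_2}$.

**Assumption 1 (Bernoulli cascade).** Each content has a nonnegative $N\times N$ matrix $A^k$ with row sums at most 1. If $z$ is the set of active pairs, the entries of the next state are independent, with $\mathbb P(s'_{i,k}=1)=\sum_jA^k_{ij}z_{j,k}$.

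**Assumption 2 (Tensor model).** $A^k_{ij}=\langle\mathcal T^*,x_i\otimes x_j\otimes\theta_k\rangle$ for an unknown tensor $\mathcal T^*$.

**Assumption 3 (Small entries).** $A^k_{ij}\le p:=C/(NK)$ for all $i,j,k$.

**Assumption 4 (Decay).** $\sum_iA^k_{ij}\le1-\Delta$ for all $j,k$.

Write $H=1/\Delta$, and let $A$ be the block-diagonal matrix with blocks $A^k$. The regime of interest in [10] is $T\ll N$. We allow horizons up to order $N^2$:

$$2\le T\le\Delta/p^2=\Delta(NK/C)^2.\tag{1}$$

### 2.2 Reinforcement Learning Model

The process starts at $s_1=0$. In round $t$ the agent receives $r_t=\langle v,s_t\rangle$, where $v\in[0,1]^{[N]\times[K]}$. It then chooses a pair $a_t$, and the network moves from $z_t=s_t\vee e_{a_t}$ according to Assumption 1. Rewards are discounted by $\gamma\in[1-\Delta,1)$, which includes the choice $\gamma=1-o(\Delta)$ of [10].

A policy is **reward-only** if $a_t$ depends only on $r_1,\dots,r_t$ and private randomness. It may use the features, $v$, $\Delta$, $\gamma$ and $T$.

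**Influence and the backward equation.** The influence of a pair $a$ is

$$w(a)=\sum_{h\ge1}\gamma^hv^\top A^he_a\in[0,H].$$

Its gap is $g(a)=w^*-w(a)$, where $w^*=\max_aw(a)$. Let $w_k,v_k\in\mathbb R^N$ be the blocks of content $k$. Separating the first step gives

$$w_k=\gamma(A^k)^\top(v_k+w_k).\tag{2}$$

By Assumption 2, $w_k(j)$ is a linear function of $x_j$ for each fixed $k$.

## 3 Algorithm

We first measure one seed, then one content, and then transfer the measurements to untested contents.

**Probes.** Let $W=\lceil H\log(HT^3)\rceil$ and $\ell=2W+\lceil H\rceil$. A *probe* of $a$ with reference action $a_0$ lasts $\ell$ rounds. It plays $a_0$ for $W$ rounds, then $a$ for $\lceil H\rceil$ rounds, then $a_0$ for $W$ rounds. With these rounds numbered $1,\dots,\ell$, its output is

$$Y=\frac1\Gamma\sum_{t=W+1}^{\ell}\gamma^{t-W-1}r_t,\qquad\Gamma=\sum_{i=0}^{\lceil H\rceil-1}\gamma^i\ge\frac H2 .$$

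This estimates $w(a)+\xi$, where the unknown offset $\xi\in[0,2\ell]$ depends on $a_0$ but not on $a$. The offset arises because the agent must seed in every round.

**Surveys.** For $S\subseteq[N]$ and $0<\eta\le H$, the procedure $\mathrm{Survey}(k,S,a_0,\eta)$ estimates $w_k(j)+\xi$ for all $j\in S$.

1. Compute a volumetric spanner of $\{(x_j,1):j\in S\}$ with at most $24d_1$ members (Lemma D.1).
2. For each member $j$, run $R=\lceil24\log T\rceil$ groups of $n=\lceil3000d_1\ell^2/\eta^2\rceil$ probes of $(j,k)$. Take the median of the group means.
3. Extend these estimates to $S$ using the spanner coefficients.

A survey lasts at most $Q/\eta^2$ rounds, where $Q=10^5d_1^2R\ell^3=\widetilde O(d_1^2H^3)$.

**Regression on the backward equation.** Fix $a_0$, and put $u_k^*=w_k+\xi\mathbf 1$. This vector lies in $\mathcal U=[0,3\ell]^N$. By (2), it is the fixed point of

$$F_k(u)=\gamma(A^k)^\top(v_k+u-\xi\mathbf 1)+\xi\mathbf 1 .$$

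By Assumption 4, $F_k$ is a $(1-\Delta)$-contraction in $\|\cdot\|_\infty$. Define the known affine maps

$$\phi_k(u)=\Big(\big(\textstyle\sum_i(v_{i,k}+u_i)x_i\big)\otimes\theta_k,\ \theta_k,\ 1\Big)\in\mathbb R^D,\qquad D=d_1d_2+d_2+1 .$$

Assumption 2 gives

$$F_k(u)_j=\gamma\Big\langle\mathcal T^*,\big(\textstyle\sum_i(v_{i,k}+u_i)x_i\big)\otimes x_j\otimes\theta_k\Big\rangle-\gamma\xi\Big\langle\mathcal T^*,\big(\sum_ix_i\big)\otimes x_j\otimes\theta_k\Big\rangle+\xi .$$

Hence a single unknown matrix $B\in\mathbb R^{N\times D}$ satisfies

$$F_k(u)=B\phi_k(u)\quad\text{for all }k\text{ and }u.\tag{3}$$

Suppose for a moment that surveys are exact. Each gives an equation $B\phi_k(u^*_k)=u_k^*$, so $B$ is known on a subspace $\mathcal V$. For a new content, try to solve the linear system $\phi_k(u)\in\mathcal V$, $u=B\phi_k(u)$. Any solution equals $u_k^*$, because the fixed point is unique. If there is no solution, then $\phi_k(u_k^*)\notin\mathcal V$, and a survey enlarges $\mathcal V$. This can happen at most $D$ times.

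**Certificates.** To handle noise, we keep a list of pairs $(\phi,y)\in\mathbb R^D\times\mathbb R^N$ and set

$$\Sigma=\sum\phi\phi^\top,\qquad\widehat B=\Big(\sum y\phi^\top\Big)\Sigma^{-1},$$

where the sums run over the list. Let $\Phi=\bigcup_k\phi_k(\mathcal U)$. We may assume that $\Phi$ spans $\mathbb R^D$, since passing to its span only lowers $D$. Let $\psi_1,\dots,\psi_D$ be a 2-approximate barycentric spanner of $\Phi$ (Lemma D.2). Put

$$\rho=\frac\eta{3\ell},\qquad M=D+2D\log_2\frac{8D}{\rho^2},\qquad\beta=2\eta\sqrt M .$$

We certify a candidate $u$ with the convex function

$$J_k(u)=\|u-\widehat B\phi_k(u)\|_\infty+\beta\|\phi_k(u)\|_{\Sigma^{-1}} .$$

> **Algorithm 1: Certify or survey** (input $\eta\le H$)
>
> 1. Fix any $a_0$. Start the list with $(\rho\psi_i,0)$ for $i\in[D]$.
> 2. For $k=1,\dots,K$:
>    - Find $u\in\mathcal U$ with $J_k(u)\le\min_{\mathcal U}J_k+\beta$.
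>    - If $J_k(u)\le4\beta$, set $\widehat u_k=u$. This uses no rounds.
>    - Otherwise let $\widehat u_k$ be $\mathrm{Survey}(k,[N],a_0,\eta)$ clipped to $\mathcal U$, and append $(\phi_k(\widehat u_k),\widehat u_k)$ to the list.
> 3. Play a maximizer $(j,k)$ of $\widehat u_k(j)$ forever.

When $K$ is small, it is cheaper to survey every content and discard poor seeds early.

> **Algorithm 2: Elimination**
>
> 1. Start with all pairs surviving. Let $\eta_i=2^{-i}H$ and $\eta_\circ=\sqrt{2KQ/T}$.
> 2. For $i=1,2,\dots$, while $\eta_i\ge\eta_\circ$:
>    - Choose a surviving pair as $a_0$. For each content, survey its surviving users with accuracy $\eta_i$.
>    - Keep the pairs whose estimate is within $2\eta_i$ of the largest estimate.
> 3. Play a surviving pair forever.

**Full algorithm.** The agent runs Algorithm 1 with $\eta=(\sqrt DQ/T)^{1/3}$, or Algorithm 2, or a constant action, whichever has the best bound in Appendix B. The computation consists of spanners, least squares and at most $K$ convex minimizations over a box. A linear function is maximized over $\Phi$ by enumerating $k$ and choosing each coordinate of $u$ separately. The number of arithmetic operations is therefore polynomial in $N,K,d,H$ and $T$.

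## 4 Regret Analysis

We use the regret of [10]. Its benchmark knows the tensor and observes the full state.

**Definition 1.** Let $V^*$ be the optimal value function, and let $V_t^\pi=\mathbb E^\pi[\sum_{i\ge0}\gamma^ir_{t+i}\mid s_1,\dots,s_t]$. Then $\mathrm{Regret}(T)=\sum_{t=1}^T(V^*(s_t)-V_t^\pi)$.

**Theorem 1.** Under Assumptions 1–4 and condition (1), the reward-only algorithm of Section 3 satisfies

$$\mathbb E\,\mathrm{Regret}(T)\le\frac1{1-\gamma}\,\widetilde O\Big(\min\Big\{\frac T\Delta,\ \frac{(dT)^{2/3}}{\Delta^2},\ d_1\sqrt{\frac{KT}{\Delta^3}}\Big\}\Big),$$

where $\widetilde O$ hides only absolute constants and powers of $\log(dT/\Delta)$.

**Theorem 2.** Let $\Delta\le1/8$, $\Delta^2\le1-\gamma\le\Delta$ and $T\ge4/(1-\gamma)$. Let $K=b^L$ for integers $b,L\ge2$. For a suitable $C$ and arbitrarily large $N$, there are features with

$$d_1\le L+\log_2\log_2H+3,\qquad d_2=bL,$$

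and weights $v_{i,k}\in\{0,1\}$ with the following property. Every reward-only policy has, for some tensor satisfying Assumptions 1–4,

$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{c\,e^{-6L\Delta}}{(1-\gamma)L\log^3H}\,\min\Big\{\frac T\Delta,\ \frac{T^{2/3}}{\Delta^2},\ \sqrt{\frac{KT}{\Delta^3}}\Big\},$$

where $c>0$ is an absolute constant. Two variants also hold.

- **(a)** One can take $v\equiv1$ if the middle term is replaced by $T^{2/3}/\Delta^{5/3}$.
- **(b)** There is a fixed set of users, always containing a most influential seed, such that the middle term can be deleted for policies that seed only this set.

For $b=2$ and $K\le2^{1/\Delta}$, the dimension is polylogarithmic and $e^{-6L\Delta}\ge e^{-6}$. The two theorems then agree up to powers of $\log(KT/\Delta)$. The optimal regret is linear until $T\approx\Delta^{-3}$, grows as $T^{2/3}$ until $T\approx(K/\Delta)^3$, and grows as $\sqrt T$ afterwards.

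The exponent $2/3$ is also optimal for fixed $\Delta$ and $\gamma$, even when $v\equiv1$. Fix $L$, let $b\to\infty$, and take $T=K^3$. The regret is $\Omega(T^{2/3})$ while $d=O(T^{1/(3L)})$. Since $L$ is arbitrary, no bound $\mathrm{poly}(d,\log K)\,T^{\alpha}$ with $\alpha<2/3$ is possible.

In Theorem 2, $C$ depends on $K$, $L$ and $\Delta$, but not on $N$ or $T$. Some growth with $K$ is needed, since Assumption 3 bounds every column sum by $C/K$.

*Proof sketch.* Complete proofs are in Appendices A–C.

**Reduction to gaps.** On a large network, a seed is rarely active already. Regret is then a weighted sum of the gaps $g(a_t)$, up to a small error.

**Few surveys.** The certificate $J_k(u)$ bounds the residual $\|u-F_k(u)\|_\infty$, so an accepted vector is within $4\beta H$ of $u_k^*$. Every rejection doubles $\det\Sigma$. Thus $\widetilde O(d_1d_2)$ surveys, lasting $\widetilde O(d^2H^5/\varepsilon^2)$ rounds in total, determine all $NK$ gaps to accuracy $\varepsilon$.

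**A hidden cycle.** In the lower bound, one secret content closes a cycle of user groups. The cycle amplifies a perturbation $\delta$ into an advantage of about $\delta H^2$. Seeding inside the cycle reveals the secret one letter at a time. Each such seed costs order $H$ and yields only $O(\delta^2/H)$ information. Balancing $H^2/\delta^2$ against $\delta H^2T$ gives $H^2T^{2/3}$.

## 5 Conclusion

The tensor diffusion model can be learned without observing any individual user. The agent generalizes across contents by varying the seed and regressing on the backward equation. This requires seeding poor users, which raises the optimal exponent to $2/3$ when contents are numerous. We have not determined the optimal polynomial dependence on $d_1$ and $d_2$, and our analysis does not cover the nonlinear links considered in [10].

## A Accuracy of Surveys

### A.1 Main Lemma

**Lemma A.1 (Surveys).** Assume (1). For either algorithm, there is an event $\mathcal E$ of probability at least $1-2T^{-2}$ on which every survey completed by round $T$ has error at most its parameter $\eta$ at every surveyed user.

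The proof uses two lemmas.

**Lemma A.2 (Population).** Under any policy, $\mathbb E\|z_t\|_1\le H$ and $\mathbb E\|z_t\|_1^2\le4H^2$. If a pair $a$ is determined before $s_t$ is drawn, then $\mathbb P(s_t(a)=1)\le pH$.

**Lemma A.3 (One probe).** For each $a_0$ there is $\xi\in[0,2\ell]$ such that, for every $a$, the output $Y^\circ$ of a probe started from the empty state satisfies

$$|\mathbb EY^\circ-w(a)-\xi|\le2\ell pH+T^{-3},\qquad\mathbb E(Y^\circ)^2\le16\ell^2 .$$

*Proof of Lemma A.1.* Generate transitions by $s_{t+1}(a)=\mathbf 1\{U_{t,a}\le(Az_t)(a)\}$, with independent uniform variables $U_{t,a}$. Probes occupy consecutive windows of $\ell$ rounds, starting at round 1. In each window, run a second process $s^\circ$ from the empty state, with the same actions and uniform variables. Assumption 4 gives

$$\mathbb E\|s_{t+1}-s^\circ_{t+1}\|_1=\mathbb E\|A(z_t-z_t^\circ)\|_1\le(1-\Delta)\,\mathbb E\|s_t-s_t^\circ\|_1 .$$

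After $W$ transitions, the two processes differ with probability at most $H(1-\Delta)^W\le T^{-3}$. Once equal, they stay equal. So with probability at least $1-T^{-2}$, every probe completed by round $T$ has $Y=Y^\circ$.

Consider a survey that ends by round $T$. Given the past at its start, the variables $Y^\circ$ for one spanner member are i.i.d. By Chebyshev's inequality, each group mean is within $8\ell/\sqrt n$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-R/8}\le T^{-3}$. There are at most $T$ such medians.

Since $n\ell\le T$, condition (1) gives $1/\sqrt n\ge\sqrt{H/T}\ge pH$. The bias in Lemma A.3 is therefore at most $3\ell/\sqrt n$. Each median has error at most $11\ell/\sqrt n\le\eta/\sqrt{24d_1}$.

Finally, $w_k(j)+\xi$ is linear in $(x_j,1)$, and the spanner coefficients have $\ell_1$ norm at most $\sqrt{24d_1}$. Every interpolated value thus has error at most $\eta$. ∎

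### A.2 Deferred proofs

*Proof of Lemma A.2.* We have $\|z_1\|_1=1$ and $\mathbb E\|z_{t+1}\|_1\le1+(1-\Delta)\mathbb E\|z_t\|_1$. This proves the first bound.

Given the past, $\|s_{t+1}\|_1$ has mean $\mu\le(1-\Delta)\|z_t\|_1$ and second moment at most $\mu^2+\mu\le(\mu+1)^2$. By Minkowski's inequality, $y_t=(\mathbb E\|z_t\|_1^2)^{1/2}$ satisfies $y_{t+1}\le(1-\Delta)y_t+2$. Hence $y_t\le2H$.

The last claim follows from $s_1=0$ and $(Az_{t-1})(a)\le p\|z_{t-1}\|_1$. ∎

*Proof of Lemma A.3.* The actions of the probe are deterministic. Let $\chi_t=\mathbb P(s_t(a_t)=1)\le pH$. Then $\mathbb Es_{t+1}=A(\mathbb Es_t+(1-\chi_t)e_{a_t})$, so

$$\mathbb Er_t=\sum_{\tau<t}(1-\chi_\tau)\,v^\top A^{t-\tau}e_{a_\tau}.$$

Replacing each $\chi_\tau$ by zero changes $\mathbb Er_t$ by at most $pH^2$, and changes $\mathbb EY^\circ$ by at most $2\ell pH$.

After this replacement, let $I=\{W+1,\dots,W+\lceil H\rceil\}$. The seeds at times outside $I$ contribute a number $\xi$ that does not depend on $a$, with $0\le\xi\le\ell H/\Gamma\le2\ell$. The seeds at times in $I$ contribute

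$$\frac1\Gamma\sum_{\tau\in I}\gamma^{\tau-W-1}\sum_{h=1}^{\ell-\tau}\gamma^hv^\top A^he_a .$$

This is a weighted average of truncations of $w(a)$, each with at least $W$ terms. It is within $H(1-\Delta)^W\le T^{-3}$ of $w(a)$.

Minkowski's inequality and Lemma A.2 give $(\mathbb E(Y^\circ)^2)^{1/2}\le2H\ell/\Gamma\le4\ell$. ∎

## B Proof of Theorem 1

**Additional Notation.** Let

$$\omega_t=\sum_{\tau=1}^{\min(t,T)}\gamma^{t-\tau},\qquad G=\sum_{t\ge1}\omega_t\,\mathbb Eg(a_t).$$

Then $\omega_t\le1/(1-\gamma)$ and $\sum_t\omega_t=T/(1-\gamma)$. Call a policy *lagged* if $a_t$ is determined before $s_t$ is drawn. Both algorithms are lagged, since their actions depend only on probes that ended in earlier rounds.

**Key Lemmas.**

**Lemma B.1 (Regret and gaps).** Every policy satisfies $\mathrm{Regret}(T)\le HT/(1-\gamma)$ and

$$\mathbb E\,\mathrm{Regret}(T)\ge G-\frac{pH^2T}{1-\gamma}.$$

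Every lagged policy satisfies $\mathbb E\,\mathrm{Regret}(T)\le G+pH^2T/(1-\gamma)$.

**Lemma B.2 (Few surveys suffice).** Suppose $MQ/\eta^2\le T$. On $\mathcal E$, Algorithm 1 makes at most $M$ surveys, and $\|\widehat u_k-u_k^*\|_\infty\le4\beta H$ for every $k$.

*Proof of Theorem 1.* The first term of the minimum comes from Lemma B.1. By (1), $pH^2T\le\sqrt{H^3T}$. The complement of $\mathcal E$ adds at most $2H/T$ to $(1-\gamma)G$. Both errors are absorbed by either of the other two terms. It remains to bound $X=(1-\gamma)\sum_t\omega_tg(a_t)$ on $\mathcal E$.

For Algorithm 1, take $\eta=(\sqrt DQ/T)^{1/3}$. If $\eta>H$, then $HT\le H\eta T=HD^{1/6}Q^{1/3}T^{2/3}$, so a constant action already meets the claimed bound. Assume $\eta\le H$. Since $\eta\ge\ell T^{-1/3}$, we have $M=O(D\log(2DT))$.

If $MQ/\eta^2\le T$, Lemma B.2 shows that the final action has gap at most $8\beta H$. Therefore

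$$X\le\frac{HMQ}{\eta^2}+16H\eta\sqrt M\,T=\widetilde O\big(HD^{2/3}Q^{1/3}T^{2/3}\big)=\widetilde O\big(H^2(dT)^{2/3}\big),$$

using $Dd_1\le3d$. If $MQ/\eta^2>T$, the displayed bound exceeds $HT$, and a constant action again suffices.

For Algorithm 2, the phases last at most $\sum_iKQ/\eta_i^2\le\frac43KQ/\eta_\circ^2\le T$ rounds. All estimates in one phase share the same offset. On $\mathcal E$, an optimal pair therefore always survives, and the survivors of phase $i$ have gap at most $4\eta_i$. Every action played in phase $i$ has gap at most $8\eta_i$, and the final action has gap at most $8\eta_\circ$. Hence

$$X\le8\eta_\circ T+\sum_{i:\,\eta_i\ge\eta_\circ}\frac{8KQ}{\eta_i}=O(\sqrt{KQT})=\widetilde O\big(d_1\sqrt{KTH^3}\big).\qquad∎$$

### B.1 Deferred proofs

*Proof of Lemma B.1.* Let $f=v+w$. By (2),

$$\gamma\,\mathbb E[f^\top s_{t+1}\mid s_t,a_t]=w^\top z_t=f^\top s_t-r_t+w(a_t)(1-s_t(a_t)).$$

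Telescoping gives, for every policy,

$$V_t^\pi=f^\top s_t+\sum_{i\ge0}\gamma^i\,\mathbb E\big[w(a_{t+i})(1-s_{t+i}(a_{t+i}))\mid s_1,\dots,s_t\big].\tag{4}$$

Thus $V^*(s_t)\le f^\top s_t+w^*/(1-\gamma)$ and $V_t^\pi\ge f^\top s_t$, which proves the first claim. For a lagged policy, $\mathbb P(s_t(a_t)=1)\le pH$ by Lemma A.2. Substituting this into (4) proves the last claim.

For the middle claim, consider the policy that follows $\pi$ before round $t$ and then always plays a fixed maximizer of $w$. By (4) and Lemma A.2,

$$\mathbb EV^*(s_t)\ge\mathbb Ef^\top s_t+\frac{w^*-pH^2}{1-\gamma}.$$

Also $\mathbb EV_t^\pi\le\mathbb Ef^\top s_t+\sum_i\gamma^i\mathbb Ew(a_{t+i})$. Subtract and sum over $t$. ∎

*Proof of Lemma B.2.* We prove by induction that the list has at most $M$ entries, that each entry satisfies

$$\|B\phi-y\|_\infty\le2\eta,\tag{5}$$

and that each survey so far has at least doubled $\det\Sigma$.

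For $u\in\mathcal U$, contraction gives $\|F_k(u)\|_\infty\le\|u_k^*\|_\infty+\|u-u_k^*\|_\infty\le6\ell$. So $\|B\rho\psi_i\|_\infty\le2\eta$, and the claims hold initially.

Suppose they hold for the list $(\phi^{(i)},y^{(i)})_i$ when content $k$ is reached. For any $\phi$, put $\alpha_i=(\phi^{(i)})^\top\Sigma^{-1}\phi$. Then

$$\phi=\sum_i\alpha_i\phi^{(i)},\qquad\widehat B\phi=\sum_i\alpha_iy^{(i)},\qquad\|\alpha\|_2=\|\phi\|_{\Sigma^{-1}}.$$

By (5), $\|(\widehat B-B)\phi\|_\infty\le2\eta\|\alpha\|_1\le\beta\|\phi\|_{\Sigma^{-1}}$. This bound is deterministic, so it is unaffected by the noise shared between covariates and responses. With (3), it gives

$$\|u-F_k(u)\|_\infty\le J_k(u)\le\|u-F_k(u)\|_\infty+2\beta\|\phi_k(u)\|_{\Sigma^{-1}}.\tag{6}$$

If $u$ is accepted, contraction and (6) give $\Delta\|u-u_k^*\|_\infty\le\|u-F_k(u)\|_\infty\le4\beta$, as required.

Otherwise $\min_{\mathcal U}J_k>3\beta$. At most $M-D$ surveys have been made, so the new one ends by round $MQ/\eta^2\le T$. On $\mathcal E$ it returns $\widehat u_k$ with $\|\widehat u_k-u_k^*\|_\infty\le\eta\le4\beta H$. Contraction gives $\|\widehat u_k-F_k(\widehat u_k)\|_\infty\le2\eta\le\beta$, so the new entry satisfies (5). By (6),

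$$3\beta<J_k(\widehat u_k)\le\beta+2\beta\|\phi_k(\widehat u_k)\|_{\Sigma^{-1}} .$$

Thus $\|\phi_k(\widehat u_k)\|_{\Sigma^{-1}}>1$, and appending the entry more than doubles $\det\Sigma$.

It remains to bound the new length of the list. Work in the basis $\psi_1,\dots,\psi_D$. Initially $\Sigma=\rho^2I$, and each appended vector has coordinates in $[-2,2]$. After $i$ surveys, comparing determinant and trace gives

$$2^i\le(1+4i/\rho^2)^D .$$

With $x=i/D$, this implies $2^x\le(4D/\rho^2)(1+x)\le(8D/\rho^2)2^{x/2}$. Hence $i\le2D\log_2(8D/\rho^2)$, so $D+i\le M$. ∎

## C Proof of Theorem 2

**Construction.** Identify the contents with words $k\in[b]^L$. An instance is specified by a secret word $\sigma$ and a perturbation $\delta\in[0,\Delta/16]$. Let $\lambda=1-3\Delta$. Take $m=\lceil\log_2\log_2H\rceil$, except in variant (a), where $m=0$.

Users have $L+m+2$ types: a *hub* type $\mathsf h$, *cycle* types $\mathsf c_1,\dots,\mathsf c_L$, and *delay* types $\mathsf y_0,\dots,\mathsf y_m$. Stage 0 consists of $\mathsf y_0$ and the cycle types. Stage $i\ge1$ consists of $\mathsf y_i$.

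Set $v=1$ on the hub and on stage $m$, and $v=0$ elsewhere. Call the types with $v=1$ *rewarded*. When $m=0$, this gives $v\equiv1$.

For content $k$, the nonzero offspring means $\mu_k(\tau,\tau')$ are as follows.

| Parent type $\tau$ | Child type $\tau'$ | Mean |
|---|---|---|
| $\mathsf h$ | $\mathsf h$ | $1-2\Delta$ |
| $\mathsf h$ | $\mathsf c_1$ | $\Delta$ |
| $\mathsf c_l$ with $l<L$ and $k_l=\sigma_l$ | $\mathsf c_{l+1}$ | $\lambda$ |
| $\mathsf c_L$ with $k_L=\sigma_L$ | $\mathsf c_1$ | $\lambda+\delta$ |
| $\mathsf c_l$ with $k_l\ne\sigma_l$ | $\mathsf y_0$ | $\lambda$ |
| $\mathsf y_i$ | $\mathsf y_i$ | $\lambda$ |
| any type in stage $i<m$ | $\mathsf y_{i+1}$ | $\Delta$ |

In this appendix $n$ is a large integer. The hub type and each cycle type have $n_\tau=n$ users. Each delay type has $n_\tau=\lceil LH\rceil n$ users. With $\tau(j)$ the type of user $j$, set

$$A^k_{ij}=\frac{\mu_k(\tau(j),\tau(i))}{n_{\tau(i)}},\qquad x_j=e_{\tau(j)},\qquad\theta_k=(e_{k_1},\dots,e_{k_L})\in\mathbb R^{bL}.$$

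The four assumptions hold.

- Hub rows sum to $1-2\Delta$, and cycle rows to at most $\lambda+\delta+\Delta$. Delay rows sum to at most $\lambda+\Delta+L/\lceil LH\rceil$. All these sums are at most 1.
- Constants and the indicators $\mathbf 1\{k_l=\sigma_l\}$ are linear in $\theta_k$. This gives the tensor form.
- Entries are at most $p=1/n$. This corresponds to $C=KN/n$, which does not depend on $n$.
- Every type has total offspring mean at most $1-\Delta$.

**Additional Notation.** In the *branching model*, seeding $(j,k)$ starts an independent tree with a root of type $\tau(j)$. Each individual of type $\tau$ has independent $\mathrm{Poi}(\mu_k(\tau,\tau'))$ numbers of children of each type $\tau'$. The expected size of a tree is at most $H$.

The *trace* of a tree lists the number of rewarded individuals in each generation $h\ge1$. The reward $r_t$ sums, over $t'<t$, entry $t-t'$ of the trace started in round $t'$. Influences and gaps are the same as in the network, since they depend only on the means.

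Let $\nu_{\sigma,\delta}(a)$ be the law of the trace of action $a$. When $\delta=0$, the types of stage 0 can be merged. The law then does not depend on $\sigma$, and we write it as $\nu_0(a)$. Put $q=4\Delta$, except in variant (a), where $q=1$.

**Key Lemmas.**

**Lemma C.1 (Coupling).** For every reward-only policy, the laws of $(a_1,\dots,a_T)$ in the network and in the branching model are within total variation distance $5TH^2/n$.

**Lemma C.2 (Gaps).** Every seed outside the hub has gap at least $H/24$. Every action with content $k\ne\sigma$ has gap at least

$$\varepsilon=\frac{e^{-6L\Delta}}{64\cdot5^mL}\,\delta H^2 .$$

**Lemma C.3 (Information).** For $a=(j,k)$,

$$\mathrm{KL}(\nu_0(a)\,\|\,\nu_{\sigma,\delta}(a))\le\begin{cases}H\delta^2&\text{if }k=\sigma,\\0&\text{if }k\ne\sigma\text{ and }j\text{ is in the hub},\\q\delta^2&\text{otherwise.}\end{cases}$$

*Proof of Theorem 2.* Fix a reward-only policy and run it in the branching model. Rewards are functions of earlier traces. We may therefore view the policy as a bandit policy that receives the whole trace immediately after each action. Set

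$$\delta=\frac1{16}\min\Big\{\Delta,\ \Big(\frac\Delta{qT}\Big)^{1/3},\ \sqrt{\frac{K\Delta}T}\Big\}.$$

Let $t_0=\lfloor1/(1-\gamma)\rfloor$, so that $t_0\le\min\{H^2,T/4\}$. Call rounds $t_0<t\le T$ *late*. In these rounds $\omega_t\ge1/(2(1-\gamma))$. Let $\mathbb P_0$ be the law of the first $T$ actions and traces under $\nu_0$. Let $E$ be the expected number of late seeds outside the hub under $\mathbb P_0$.

*Case 1: $E>1/(256q\delta^2)$.* The second term in the definition of $\delta$ gives $E\ge16HT\delta$. In an unperturbed instance, the expected sum of late gaps is at least $EH/24\ge\varepsilon T$.

*Case 2: $E\le1/(256q\delta^2)$.* Choose a word $\sigma$ that is played at most $T/K$ times in expectation under $\mathbb P_0$. Lemmas C.3 and D.3 give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\sigma,\delta})\le(t_0+E)q\delta^2+\frac TKH\delta^2\le\frac3{256}.$$

By Pinsker's inequality, the total variation distance is at most $1/8$. Under $\mathbb P_{\sigma,\delta}$, content $\sigma$ is thus played at most $T/K+T/8\le3T/8$ times in expectation. There are at least $3T/4$ late rounds, so the expected sum of late gaps is at least $3\varepsilon T/8$.

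In both cases, Lemmas C.1 and B.1 give a network instance with

$$(1-\gamma)\,\mathbb E\,\mathrm{Regret}(T)\ge\frac{3\varepsilon T}{16}-\frac{5T^2H^3+TH^2}n\ge\frac{\varepsilon T}8 .$$

The last inequality holds for all $n$ above a threshold that does not depend on the policy. Finally, $5^m=O(\log^3H)$ and

$$\delta H^2T=\frac1{16}\min\Big\{HT,\ (\Delta/q)^{1/3}H^2T^{2/3},\ \sqrt{KTH^3}\Big\}.$$

The choices $q=4\Delta$ and $q=1$ prove the main bound and variant (a).

For variant (b), restrict seeding to the hub, which contains a maximizer of $w$ by Lemma C.2. Only Case 2 can occur. That case does not use the second term in the definition of $\delta$, so we may delete this term. ∎

### C.1 Deferred proofs

*Proof of Lemma C.1.* Couple the numbers of active individuals in each type-content class, using the same private randomness for the policy. While these counts agree, so do the rewards and actions. The coupling can fail in two ways.

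First, the seeded pair may already be active in the network. Condition on the earlier states, the private randomness and the class counts of $s_t$. These determine $a_t$, while the active users in each class form a uniformly random subset of the given size. The failure probability is at most $\|s_t\|_1/n$.

Second, the offspring counts may differ. Given the class counts $Z_{\tau,k}$ after seeding, let $\Lambda_{\tau',k}=\sum_\tau Z_{\tau,k}\mu_k(\tau,\tau')$. The next counts are independent $\mathrm{Bin}(n_{\tau'},\Lambda_{\tau',k}/n_{\tau'})$ variables in the network, and independent $\mathrm{Poi}(\Lambda_{\tau',k})$ variables in the branching model. By Lemma D.4, they can be coupled with failure probability at most $\sum\Lambda_{\tau',k}^2/n\le\|z_t\|_1^2/n$.

Sum over $t\le T$ and apply Lemma A.2. ∎

*Proof of Lemma C.2.* The function $f=v+w$ depends only on type and content, and satisfies

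$$f(\tau,k)=v_\tau+\gamma\sum_{\tau'}\mu_k(\tau,\tau')f(\tau',k).$$

Fix $k$, and let $\bar f_i$ be the maximum of $f$ on stage $i$. The offspring mean within a stage is at most $1-\frac52\Delta$. Hence

$$\bar f_m\le\frac1{1-\gamma(1-\frac52\Delta)},\qquad\bar f_i\le\tfrac25\bar f_{i+1}\quad(i<m).$$

Also $\bar f_m\ge1/(1-\gamma\lambda)\ge H/4\ge2$. So every type outside the hub has $w\le\bar f_m-1$. The hub has $w\ge1/(1-\gamma(1-2\Delta))-1$. The difference is at least

$$\frac{\gamma\Delta/2}{3\Delta\cdot\frac72\Delta}\ge\frac H{24}.$$

Since $\varepsilon\le H/24$, it remains to compare hub seeds with different contents. For every $k$,

$$f_0:=f(\mathsf y_0,k)=\frac1{1-\gamma\lambda}\Big(\frac{\gamma\Delta}{1-\gamma\lambda}\Big)^m\ge\frac H{4\cdot5^m}.$$

If $k\ne\sigma$, the descendants of a $\mathsf c_1$ individual leave the cycle by the first wrong letter. They never use the perturbed transition, so $f(\mathsf c_1,k)=f_0$.

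For $k=\sigma$, put $\alpha_l=f(\mathsf c_l,\sigma)-f_0$. Then $\alpha_l=\gamma\lambda\alpha_{l+1}$ for $l<L$, and $\alpha_L=\gamma\delta f_0+\gamma(\lambda+\delta)\alpha_1$. Solving, and using $\gamma\lambda\ge1-4\Delta\ge e^{-6\Delta}$, gives

$$\alpha_1\ge\frac{(\gamma\lambda)^L\delta f_0}{1-(\gamma\lambda)^L}\ge\frac{e^{-6L\Delta}\delta f_0}{4L\Delta}.$$

Therefore, for $k\ne\sigma$,

$$w(\mathsf h,\sigma)-w(\mathsf h,k)=\frac{\gamma\Delta\,\alpha_1}{1-\gamma(1-2\Delta)}\ge\frac{\alpha_1}4\ge\varepsilon.\qquad∎$$

*Proof of Lemma C.3.* Represent $\nu_0$ by the instance with the same word $\sigma$ and perturbation zero. The two tree laws then differ only in the transition $\mathsf c_L\to\mathsf c_1$. For $x>0$,

$$\mathrm{KL}\big(\mathrm{Poi}(x\lambda)\,\|\,\mathrm{Poi}(x(\lambda+\delta))\big)=x\big(\delta-\lambda\log(1+\delta/\lambda)\big)\le x\delta^2 .\tag{7}$$

If $k=\sigma$, reveal the whole tree. Its expected size is at most $H$, so the chain rule and (7) bound the divergence by $H\delta^2$.

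Now let $k\ne\sigma$. The perturbed transition can be used only if the root has a type $\mathsf c_l$ with $(k_l,\dots,k_L)=(\sigma_l,\dots,\sigma_L)$. For all other roots, including hub roots, the divergence is zero.

For such a root, some letter before position $l$ is wrong. The perturbed transition is thus used only by the $\mathsf c_L$ individuals of generation $L-l$, whose expected number is at most 1. The subtrees rooted at their $\mathsf c_1$ children have the same law in both instances. Each contains a rewarded individual with probability $q_0$, where $q_i$ denotes this probability for a tree rooted at $\mathsf y_i$, root included.

Delete the subtrees that contain no rewarded individual. This leaves the trace unchanged. By Poisson thinning, the number retained by each parent is $\mathrm{Poi}(q_0\lambda)$ in one instance and $\mathrm{Poi}(q_0(\lambda+\delta))$ in the other. All other parts of the pruned tree have identical conditional laws. By (7), the divergence is at most $q_0\delta^2$.

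It remains to show $q_0\le q$, which is immediate in variant (a). Otherwise $q_m=1$, and for $i<m$ we have $1-q_i=\exp(-\lambda q_i-\Delta q_{i+1})$. Since $-\log(1-x)\ge x+x^2/2$ and $\lambda\le1$, this implies

$$\frac{q_i}{2\Delta}\le\Big(\frac{q_{i+1}}{2\Delta}\Big)^{1/2}.$$

Iterating gives $q_0\le2\Delta H^{2^{-m}}\le4\Delta$. ∎

## D Auxiliary Lemmas

**Lemma D.1 ([9], Theorem 1.1).** For any finite $\mathcal X\subset\mathbb R^r$, one can compute in polynomial time a multiset of at most $12r$ of its points such that every point of $\mathcal X$ is a linear combination of them, with coefficient vector of Euclidean norm at most 1.

**Lemma D.2 ([3], Proposition 2.5).** Let a compact set $\Phi$ span $\mathbb R^D$. With polynomially many calls to a linear optimization oracle for $\Phi$, one can find $\psi_1,\dots,\psi_D\in\Phi$ such that every point of $\Phi$ is a linear combination of them with coefficients in $[-2,2]$.

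**Lemma D.3 ([13], Lemma 15.1).** Run one policy for $T$ rounds on two finite-armed bandits with observation laws $\nu(a)$ and $\nu'(a)$. Let $T_a$ count the plays of $a$. The laws of the histories satisfy $\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})=\sum_a\mathbb E_\nu[T_a]\,\mathrm{KL}(\nu(a)\|\nu'(a))$.

**Lemma D.4 ([14]).** The total variation distance between $\mathrm{Bin}(n,x)$ and $\mathrm{Poi}(nx)$ is at most $nx^2$.
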